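\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Optimal Off-Diagonal Decay of the Posterior Covariance\\ in Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how slowly the posterior covariance of a Gaussian process with Gaussian kernel $\kappa_\rho$ can decay when the observation points are arbitrary. For $r$ observations in any dimension, the posterior correlation of $x$ and $y$ is at most $\kappa_\rho(x,y)^{1/(r+1)}$ in magnitude, and this is sharp. We also replace the term containing the inverse kernel matrix in an estimate of Cai, Chow and Xi by a geometric term with optimal exponent and optimal polynomial degree. When $r$ is unrestricted, the answer depends on the dimension. On the line, the posterior covariance never exceeds $\rho/|x-y|$ in magnitude, and the worst case is asymptotic to $\rho/(\sqrt{2\pi}\,|x-y|)$. In higher dimensions the worst case is exactly $(1+\kappa_\rho(x,y))/2$, so there is no uniform decay. Decay is recovered in every dimension after integrating over the bandwidth.
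\end{abstract}

\section{Introduction}
Consider a centered Gaussian process on $\R^d$ with covariance
\[
\kappa_\rho(x,y)=\exp\Big(-\frac{\|x-y\|^2}{2\rho^2}\Big),
\]
observed without noise on a set $S=\{s_1,\dots,s_r\}$ of distinct points. Write $K_{UV}=[\kappa_\rho(u,v)]_{u\in U,v\in V}$. The \emph{posterior covariance} and the \emph{posterior variance} are
\[
R_{S,\rho}(x,y)=\kappa_\rho(x,y)-K_{xS}K_{SS}^{-1}K_{Sy},\qquad \Var_S(x)=R_{S,\rho}(x,x).
\]
The same function is the error of the Nystr\"om approximation with landmarks $S$. Its decay away from the diagonal decides which entries a sparse correction has to keep.

Cai, Chow and Xi \cite{CCX} studied this decay. Put
\[
\omega=\frac{\|x-y\|}{\sqrt2\rho},\qquad \hat\omega_x=\frac{\dist(x,S)}{\sqrt2\rho},\qquad
\Gamma_2=\max_z\|K_{SS}^{-1}K_{Sz}\|,
\]
so that $\kappa_\rho(x,y)=e^{-\omega^2}$. Their main upper bound and its companion lower bound \cite[Theorems 3.3 and 3.5]{CCX} both come from the inequality
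\begin{equation}\label{eq:CCX}
|R_{S,\rho}(x,y)-e^{-\omega^2}|\le \sqrt r\,\Gamma_2\,e^{-\hat\omega_x^2}.
\end{equation}
They infer that, at small bandwidth, distant points have small posterior covariance. However, the right-hand side of \eqref{eq:CCX} does not decrease with $\|x-y\|$. Moreover, $\Gamma_2$ involves $K_{SS}^{-1}$, and it is unbounded already when two observations merge. We remove both limitations and show that the resulting estimates are optimal.

\begin{enumerate}
\item For every $S$ we have $|R_{S,\rho}(x,y)|\le e^{-\omega^2/(r+1)}\sqrt{\Var_S(x)\Var_S(y)}$. The exponent and the constant are sharp (Theorem \ref{thm:corr}).
\item The right-hand side of \eqref{eq:CCX} can be replaced by $C_r(r+\Delta)^{r-1}e^{-\Delta}$. Here $C_r$ depends only on $r$, and $\Delta\ge\hat\omega_x^2+\hat\omega_y^2$ is the cost of the cheapest path from $x$ to $y$ through $S$. The exponent and the degree are sharp (Theorem \ref{thm:chain}).
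\item For fixed $x\neq y$ and $S$, with $\rho$ varying, $\int_0^\infty|R_{S,\rho}(x,y)|\,d(\omega^2)\le1$ (Theorem \ref{thm:average}).
\item Over all finite sets $S$ (Theorems \ref{thm:sharp} and \ref{thm:plane}),
\[
\sup_S|R_{S,\rho}(x,y)|=
\begin{cases}
\dfrac{(1+o(1))\,\rho}{\sqrt{2\pi}\,|x-y|}&\text{if $d=1$, as }\omega\to\infty,\\[3mm]
\dfrac{1+e^{-\omega^2}}{2}&\text{if }d\ge2.
\end{cases}
\]
\end{enumerate}

Earlier estimates for the Gaussian kernel at arbitrary nodes mostly concern the diagonal. Yarotsky \cite{Y} proved two-sided bounds for the variance on an interval. Karvonen and Suzuki \cite{KS} obtained nearly matching bounds for the minimal worst-case error. Karvonen and Oates \cite{KO} recently quantified how the variance collapses even far from the data. These results bound $R_{S,\rho}(x,y)$ through the Cauchy--Schwarz inequality, which says nothing about the posterior correlation. Off-diagonal decay is known for inverses of well-conditioned localized matrices \cite{J}, and for conditional covariances of elliptic Green's functions on homogeneously distributed points \cite{SSO}. Neither setting includes the Gaussian kernel at arbitrary points. To our knowledge, \cite{CCX} is the closest earlier work.

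Section \ref{sec:prelim} examines two configurations that turn out to be extremal. Section \ref{sec:theory} proves the estimates and extends the pointwise upper bounds to noisy data. Section \ref{sec:conclusion} lists what remains open.

\paragraph{Notation.}
Since $R_{S,\rho}(x,y)=R_{S/\rho,1}(x/\rho,y/\rho)$, we often take $\rho=1$ and write $\kappa$ and $R_S$. We set $R_\emptyset=\kappa$ and $t_\pm=\max(\pm t,0)$.

The Fock space $\F_d$ consists of the entire functions on $\mathbb C^d$ with $\|f\|^2=\pi^{-d}\int|f(z)|^2e^{-\|z\|^2}dz<\infty$. We use the following standard facts \cite{B}. The monomials form an orthogonal basis with $\|z^\alpha\|^2=\alpha!$, and $|f(z)|\le\|f\|e^{\|z\|^2/2}$. For $s\in\R^d$, the functions $k_s(z)=e^{s\cdot z-\|s\|^2/2}$ satisfy
\[
\langle f,k_s\rangle=e^{-\|s\|^2/2}f(s),\qquad \langle k_s,k_t\rangle=\kappa(s,t).
\]
For $w\in\R^d$, the directional derivative $\partial_w$ is adjoint to multiplication by $w\cdot z$ on functions of exponential type, and
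\begin{equation}\label{eq:ccr}
\|(w\cdot z)f\|^2=\|\partial_wf\|^2+\|w\|^2\|f\|^2 .
\end{equation}
Let $E_S$ be the span of $\{k_s:s\in S\}$. Let $Q_S$ be the orthogonal projection onto $E_S^\perp$, the space of functions vanishing on $S$. Then $R_S(x,y)=\langle Q_Sk_x,k_y\rangle$, and for $t\notin S$,
\begin{equation}\label{eq:update}
R_{S\cup\{t\}}(x,y)=R_S(x,y)-\frac{R_S(x,t)R_S(t,y)}{\Var_S(t)}.
\end{equation}

\section{Preliminary Observations}\label{sec:prelim}
Observations can pass correlation from one to the next. A \emph{chain} is a sequence $x=z_0,z_1,\dots,z_m,z_{m+1}=y$ with $m\ge1$, $z_1,\dots,z_m\in S$, and $z_k\ne z_{k+1}$ for $1\le k<m$. Its \emph{cost} is $\sum_k\|z_{k+1}-z_k\|^2/(2\rho^2)$. Let $\Delta=\Delta_{S,\rho}(x,y)$ be the least cost of a chain. This is a version of the edge-squared metric \cite{CMS}. The first and last steps of a chain give $\Delta\ge\hat\omega_x^2+\hat\omega_y^2$. For well-separated points, the usual Neumann series shows that $\Delta$ is the correct exponent.

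\begin{proposition}\label{prop:neumann}
Suppose that $\sum_{s\in S\setminus\{t\}}\kappa_{\rho_0}(s,t)\le1/2$ for all $t\in S$. Then for $\rho\le\rho_0$,
\[
|R_{S,\rho}(x,y)-e^{-\omega^2}|\le 2e^{-(1-\rho^2/\rho_0^2)\Delta}\sum_{s\in S}\kappa_{\rho_0}(x,s).
\]
If the cheapest chain is unique and has $m$ observations, then $R_{S,\rho}(x,y)-e^{-\omega^2}\sim(-1)^me^{-\Delta}$ as $\rho\to0$.
\end{proposition}
\begin{proof}
Expanding $K_{SS}^{-1}=\sum_{k\geq0}(I-K_{SS})^k$ writes $R_{S,\rho}(x,y)-e^{-\omega^2}$ as the sum of $(-1)^me^{-c}$ over all chains, where $c$ is the cost. With $\beta=\rho^2/\rho_0^2$ we have $e^{\Delta-c}\le e^{\beta\Delta}e^{-\beta c}$. The numbers $\beta\Delta$ and $\beta c$ do not depend on $\rho$, and the hypothesis gives $\sum e^{-\beta c}\le2\sum_s\kappa_{\rho_0}(x,s)$. The bound follows, and dominated convergence gives the limit.
\end{proof}

\paragraph{Equispaced observations.}
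Let $S$ divide the segment from $x$ to $y\neq x$ into $r+1$ equal parts. The unique cheapest chain visits all points in order, so
\begin{equation}\label{eq:equi}
R_{S,\rho}(x,y)\sim(-1)^re^{-\omega^2/(r+1)}\qquad(\rho\to0).
\end{equation}

\paragraph{Clustered observations.}
Let $d=1$, $\rho=1$, $y=-x=L/2$ and $\lambda=L^2/4$. Take $S=\{0,h,\dots,(r-1)h\}$ and let $h\to0$. The basis $((e^{hz}-1)/h)^k$, $0\le k<r$, of $E_S$ converges in $\F_1$ to the monomials $z^k$. Hence $\Delta\to\lambda$ and, by Taylor's formula,
\begin{equation}\label{eq:cluster}
R_S(x,y)\to e^{-2\lambda}-e^{-\lambda}\sum_{k<r}\frac{(-\lambda)^k}{k!}
=e^{-\lambda}\frac{(-\lambda)^r}{r!}\int_0^1r(1-t)^{r-1}e^{-\lambda t}\,dt .
\end{equation}
Now take $r=\lceil\lambda\rceil$ and let $L\to\infty$. The integral tends to $1/2$, and $e^{-\lambda}\lambda^r/r!\sim(2\pi\lambda)^{-1/2}$. Therefore
\begin{equation}\label{eq:lower}
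\sup_S|R_S(x,y)|\ge\frac{1-o(1)}{\sqrt{2\pi}\,L}.
\end{equation}
The truncated sum in \eqref{eq:cluster} is the Ginibre kernel, whose slow decay along the spectral edge is known; see \cite{AC}. We will prove that no set on the line gives asymptotically slower decay.

\section{Theoretical Analysis}\label{sec:theory}
We first fix the number of observations. We then derive an identity in the bandwidth and use it to obtain estimates that do not depend on $r$.

\subsection{Fixed Number of Observations}

\begin{theorem}\label{thm:corr}
For every $S\subseteq\R^d$ with $r\ge0$ points, every $\rho>0$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:corr}
|R_{S,\rho}(x,y)|\le e^{-\omega^2/(r+1)}\sqrt{\Var_S(x)\Var_S(y)}.
\end{equation}
For fixed $r$, we have $\sup_{|S|=r}|R_{S,\rho}(x,y)|\sim e^{-\omega^2/(r+1)}$ as $\omega\to\infty$.
\end{theorem}
\begin{proof}
Let $\rho=1$, $n=r+1$, $X=(x,s_1,\dots,s_r)$ and $Y=(y,s_1,\dots,s_r)$. The Schur complement formula gives $R_S(x,y)=\det K_{XY}/\det K_{SS}$. Translate all points of $X$ by $w=(y-x)/n$, which aligns the centers of mass of $X$ and $Y$. Since
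\[
\kappa(X_i+w,Y_j)=e^{-\|w\|^2/2}\,e^{-w\cdot X_i}\,\kappa(X_i,Y_j)\,e^{w\cdot Y_j},
\]
the translation only rescales rows and columns. Thus
\[
\det K_{X+w,Y}=e^{-n\|w\|^2/2+w\cdot(y-x)}\det K_{XY}=e^{\omega^2/n}\det K_{XY}.
\]
The Cauchy--Schwarz inequality for Gram determinants and translation invariance give
\[
(\det K_{X+w,Y})^2\le\det K_{X+w,X+w}\det K_{YY}=\det K_{XX}\det K_{YY}.
\]
Dividing by $(\det K_{SS})^2$ proves \eqref{eq:corr}. The last claim follows from $\Var_S\le1$ and \eqref{eq:equi}.
\end{proof}

Conditioning on the nearest observation alone gives $\Var_S(x)\le1-e^{-2\hat\omega_x^2}$. Hence \eqref{eq:corr} also yields
\[
|R_{S,\rho}(x,y)|\le e^{-\omega^2/(r+1)}\,\rho^{-2}\dist(x,S)\dist(y,S),
\]
whereas the large bandwidth estimate \cite[Theorem 3.7]{CCX} has order $\rho^{-1}$. For sparsity patterns, \eqref{eq:corr} has the following consequence.
\begin{center}
\emph{Wherever the observations lie, $|R_{S,\rho}(x,y)|\le\varepsilon$ once $\|x-y\|\ge\rho\sqrt{2(r+1)\ln(1/\varepsilon)}$.}
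\end{center}

Next we show that the exponent $\Delta$ is valid without any separation. Take $\rho=1$. Call a finite set a \emph{cluster} if it is connected in the graph that joins points at distance at most $1$.

\begin{lemma}\label{lem:overlap}
Let $U,U'$ be clusters, and put $n=|U|+|U'|$ and $\delta=\dist(U,U')$. For unit vectors $f\in E_U$ and $g\in E_{U'}$,
\[
|\langle f,g\rangle|\le e^{2n^2}(1+\delta)^{n-2}e^{-\delta^2/2}.
\]
\end{lemma}
\begin{proof}
Let $T\subseteq\R^d$ have $m$ points, let $w\in\R^d$, and let $Z$ be the restriction of $\partial_w$ to $E_T$. We have $Zk_t=(w\cdot t)k_t$. So $Z$ is upper triangular, with diagonal entries $w\cdot t$, in the Gram--Schmidt basis $e_1,\dots,e_m$ of the $k_t$. By \eqref{eq:ccr}, $\|Z^*e_i\|^2-\|Ze_i\|^2\le\|w\|^2$. Summing over $i\le l$ gives
\[
\sum_{i\le l<j}|Z_{ij}|^2\le l\|w\|^2.
\]
Row $l$ of the strictly upper triangular part $N$ thus has squared norm at most $l\|w\|^2$, and $\|N\|\le m\|w\|$. Van Loan's inequality \cite{VL} states that $\|e^Z\|\le e^{\alpha}\sum_{l<m}\|N\|^l/l!$, where $\alpha$ is the largest real part of an eigenvalue. Hence
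\begin{equation}\label{eq:expZ}
\|e^Z\|\le e^m(1+\|w\|)^{m-1}\max_{t\in T}e^{w\cdot t}.
\end{equation}

Choose $o\in U$ and $o'\in U'$, and let $w=o'-o$. Write $f=\sum f_ik_{o+t_i}$ and $g=\sum g_jk_{o'+t_j'}$, so that $\|t_i\|+\|t_j'\|\le n-2$. Expanding the squares gives
\[
\langle f,g\rangle=e^{-\|w\|^2/2}\Big\langle\sum_if_ie^{w\cdot t_i}k_{t_i},\ \sum_jg_je^{-w\cdot t_j'}k_{t_j'}\Big\rangle .
\]
The vectors $\sum f_ik_{t_i}$ and $\sum g_jk_{t'_j}$ have norm one. Applying \eqref{eq:expZ} to both, we get
\[
|\langle f,g\rangle|\le e^n(1+\|w\|)^{n-2}\max_{i,j}\exp\big(-\tfrac12\|w+t_j'-t_i\|^2+\tfrac12\|t_j'-t_i\|^2\big).
\]
The maximum is at most $e^{(n^2-\delta^2)/2}$. Finally, $1+\|w\|\le n(1+\delta)$ and $n+n\ln n+n^2/2\le2n^2$.
\end{proof}

\begin{theorem}\label{thm:chain}
There are increasing constants $C_r$, with $\ln C_r=O(r^2\ln(r+1))$, such that for every $d$, every $S\subseteq\R^d$ with $r\ge1$ points, every $\rho>0$ and all $x,y$,
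\begin{equation}\label{eq:chain}
|R_{S,\rho}(x,y)-e^{-\omega^2}|\le C_r(r+\Delta)^{r-1}e^{-\Delta}.
\end{equation}
Neither the exponent $\Delta$ nor the degree $r-1$ can be improved.
\end{theorem}
\begin{proof}
Let $\rho=1$ and split $S$ into maximal clusters. Choose an orthonormal basis of $E_U$ for each cluster $U$. Let $e_1,\dots,e_r$ be the union of these bases, with Gram matrix $G$. Then $\det G=\det K_{SS}/\prod_U\det K_{UU}$.

Each kernel determinant is a product of successive conditional variances. By \eqref{eq:update} and Theorem \ref{thm:corr}, conditioning a point of $S$ on one more point from a different cluster multiplies its variance by at least $1-e^{-1/r}\ge1/(r+1)$. There are at most $r^2/2$ such pairs, so $\det G\ge(r+1)^{-r^2/2}$.

The Schur complement formula gives
\[
R_S(x,y)-\kappa(x,y)=\frac1{\det G}\det\begin{bmatrix}0&(\langle k_x,e_j\rangle)_j\\(\langle e_i,k_y\rangle)_i&G\end{bmatrix}.
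\]
All entries have modulus at most $1$. In each nonzero term of the Leibniz expansion, the cycle through the first index contributes a product $\langle k_x,e_{i_1}\rangle\langle e_{i_1},e_{i_2}\rangle\cdots\langle e_{i_l},k_y\rangle$ with $l\ge1$. View it as a walk on the clusters and erase its loops. This leaves a sequence $U_0=\{x\},U_1,\dots,U_m,U_{m+1}=\{y\}$, where $m\ge1$ and $U_1,\dots,U_m$ are distinct clusters of $S$.

Put $\delta_j=\dist(U_j,U_{j+1})$, $n_j=|U_j|+|U_{j+1}|$ and $\Lambda=\frac12\sum\delta_j^2$. Then
\[
\sum n_j\le2r+2,\qquad\sum(n_j-2)\le2(r-1),\qquad(1+\delta_j)^2\le4(1+\Lambda).
\]
Apply Lemma \ref{lem:overlap} to the retained factors and bound the others by $1$. The term has modulus at most $e^{8(r+1)^2}4^r(1+\Lambda)^{r-1}e^{-\Lambda}$.

Join the closest pairs of consecutive clusters, and cross each cluster by steps of length at most $1$. This produces a chain, so $\Delta\le\Lambda+r$. Since $(r+t)^{r-1}e^{-t}$ decreases for $t\ge0$, we obtain $(1+\Lambda)^{r-1}e^{-\Lambda}\le e^r(r+\Delta)^{r-1}e^{-\Delta}$. This proves \eqref{eq:chain} with
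\[
C_r=(r+1)!\,(r+1)^{r^2/2}(4e)^re^{8(r+1)^2}.
\]
For fixed $r$, the left-hand side of \eqref{eq:chain} in the limit \eqref{eq:cluster} is asymptotic to $\Delta^{r-1}e^{-\Delta}/(r-1)!$ as $\Delta=\lambda\to\infty$. This proves optimality.
\end{proof}

Fix $S$, $x$ and $y\notin S$, and let $\rho\to0$. This is the regime for which \eqref{eq:CCX} was designed. Since $\Gamma_2\ge1$ and $\Delta\ge\hat\omega_x^2+\hat\omega_y^2$, the bound \eqref{eq:chain} is smaller than \eqref{eq:CCX} by a factor exponential in $\rho^{-2}$. By Proposition \ref{prop:neumann}, its exponent is exact for each configuration with a unique cheapest chain.

\subsection{Varying Bandwidth}
Fix $S\ne\emptyset$, and write $\theta=\rho^{-2}$ and $R_\theta=R_{S,\rho}$. Let $a(x)=K_{SS}^{-1}K_{Sx}$ be the vector of interpolation weights, and define
\[
H_\theta(x,y)=\sum_{i,j}a_i(x)a_j(y)\,(s_i-x)\cdot(s_j-y)\,\kappa_\rho(s_i,s_j).
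\]
Since $K_{SS}$ is positive definite, $H_\theta(x,x)\ge0$ and $H_\theta(x,y)^2\le H_\theta(x,x)H_\theta(y,y)$.

\begin{lemma}\label{lem:flow}
With $L=\|x-y\|$, we have $\partial_\theta R_\theta(x,y)=-\frac12L^2R_\theta(x,y)+H_\theta(x,y)$. Consequently,
\begin{equation}\label{eq:duhamel}
|R_\theta(x,y)|\le\int_0^\theta e^{-(\theta-t)L^2/2}\sqrt{H_t(x,x)H_t(y,y)}\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu_x=\delta_x-\sum a_i(x)\delta_{s_i}$, a signed sum of point masses. Differentiating the definition of $R_\theta$ gives
\[
\partial_\theta R_\theta(x,y)=-\frac12\iint\|s-t\|^2\kappa_\rho(s,t)\,d\mu_x(s)\,d\mu_y(t).
\]
Substitute $\|s-t\|^2=-2(s-x)\cdot(t-y)+\|s-y\|^2+\|t-x\|^2-L^2$. The first term produces $H_\theta(x,y)$. The function $\int\kappa_\rho(s,t)\,d\mu_y(t)=R_\theta(s,y)$ vanishes for $s\in S$. Hence the double integral with the factor $\|s-y\|^2$ equals $L^2R_\theta(x,y)$. The same holds for the factors $\|t-x\|^2$ and $L^2$, which proves the differential equation. As $\theta\to0$, we have $\Var_S(z)\le1-e^{-\theta\|z-s_1\|^2}\to0$ for each $z$, so $R_\theta(x,y)\to0$. Integration gives \eqref{eq:duhamel}.
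\end{proof}

\begin{theorem}\label{thm:average}
Fix a finite set $S\subseteq\R^d$ and points $x\ne y$. Parametrize the bandwidth by $\omega^2=\|x-y\|^2/(2\rho^2)$. Then
\[
\int_0^\infty|R_{S,\rho}(x,y)|\,d(\omega^2)\le1=\int_0^\infty\kappa_\rho(x,y)\,d(\omega^2).
\]
Equality holds when $S=\{(x+y)/2\}$.
\end{theorem}
\begin{proof}
We may assume $S\ne\emptyset$. Lemma \ref{lem:flow} gives $H_\theta(x,x)=\partial_\theta R_\theta(x,x)$, so $\int_0^\infty H_t(x,x)\,dt\le1$, and likewise for $y$. Integrate \eqref{eq:duhamel} against $d(\omega^2)=\frac12L^2d\theta$, and apply Fubini's theorem and the Cauchy--Schwarz inequality. For the midpoint, $|R_{S,\rho}(x,y)|=e^{-\omega^2/2}-e^{-\omega^2}$, whose integral is $1$.
\end{proof}

In particular, the values of $\omega^2$ at which $|R_{S,\rho}(x,y)|\ge\varepsilon$ form a set of measure at most $1/\varepsilon$, whatever $d$ and $S$ are.

\subsection{One-Dimensional Case}
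Let $d=1$. In the proofs we take $\rho=1$, $x<y$, $L=y-x$ and $H=H_1$. Descartes' rule for exponential sums \cite[Part V, Problem 77]{PS} says the following. If $t_1<\dots<t_n$, the number of real zeros of a nontrivial sum $\sum c_je^{t_jz}$, with multiplicity, is at most the number of sign changes in $c_1,\dots,c_n$. After removal of a common positive factor, the rule applies to combinations of translates of a Gaussian.

When $x<s_1<\dots<s_r<y$, we use the notation
\[
u=R_S(\cdot,x),\quad v=R_S(\cdot,y),\quad p_i=-a_i(x)u'(s_i),\quad q_i=a_i(y)v'(s_i).
\]
For an index set $I$, let $p(I)=\sum_{i\in I}p_i$ and $q(I)=\sum_{i\in I}q_i$.

\begin{lemma}\label{lem:signs}
For every finite $S\subseteq\R$ we have $|R_S(x,y)|\le|R_{S\cap(x,y)}(x,y)|$. If $S\subseteq(x,y)$, then the following hold.
\begin{enumerate}
\item[(a)] The $p_i$ and $q_i$ are positive, $H(x,x)=\sum p_i(s_i-x)$, and $H(y,y)=\sum q_i(y-s_i)$.
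\item[(b)] $\sum p_i=-u'(x)\le\min\{\frac12,\sqrt{\Var_S(x)}\}$ and $\sum q_i\le\min\{\frac12,\sqrt{\Var_S(y)}\}$.
\item[(c)] $\phi_S=|v/u|$ extends to an increasing function on $\R$, and $q_i/p_i=\phi_S(s_i)\,\phi_{S\setminus\{s_i\}}(s_i)$.
\item[(d)] For every index set $I$,
\[
\sum_{i\in I}p_i(s_i-x)\ \sum_{i\in I}q_i(y-s_i)\le\frac{L^2}4\,p(I)\,q(I).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $z'\notin S$, the function $R_S(\cdot,z')$ combines $r+1$ translates, vanishes on $S$, and is positive at $z'$. By Descartes' rule, its coefficients alternate strictly, its zeros are exactly the points of $S$, and they are simple. So $R_S(z,z')$ has the sign of $\prod_i(z-s_i)(z'-s_i)$. If $x,y\notin S$ and $t\notin[x,y]\cup S$, it follows that $R_{S\cup\{t\}}(x,y)$, $R_S(x,y)$ and the fraction in \eqref{eq:update} have the same sign. Adding $t$ therefore decreases $|R_S(x,y)|$. This proves the first claim, which is trivial if $x$ or $y$ lies in $S$.

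(a) The weight $a_i(x)$ has sign $(-1)^{i-1}$ and $u'(s_i)$ has sign $(-1)^i$, so $p_i>0$. Differentiating $u$ and using $K_{SS}a(x)=K_{Sx}$ gives
\[
u'(s_j)=-\sum_ia_i(x)(s_i-x)\kappa(s_i,s_j).
\]
Multiplying by $-a_j(x)(s_j-x)$ and summing gives the formula for $H(x,x)$. Here and in (b), the claims for $y$ follow by reflection.

(b) Multiplying by $-a_j(x)$ instead gives $\sum p_j=\sum a_i(x)(s_i-x)\kappa(s_i,x)=-u'(x)$. The vector $\dot k_x=dk_x/dx$ has norm one and is orthogonal to $k_x$. Hence
\[
u'(x)=\langle Q_Sk_x,\dot k_x\rangle=\langle(Q_S-\tfrac12)k_x,\dot k_x\rangle .
\]
Now use $\|Q_Sk_x\|^2=\Var_S(x)$ and $\|Q_S-\frac12\|=\frac12$.

(c) The function $\phi_S=(-1)^rv/u$ is positive and analytic on $\R$. For $c>0$, the function $(\phi_S-c)u$ is a nontrivial combination of $r+2$ translates, so it has at most $r+1$ zeros. The factor $u$ supplies $r$ of them. Thus $\phi_S$ is injective. It tends to infinity at $+\infty$, so it is increasing. The formula for $q_i/p_i$ follows from
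\[
a_i(z)=R_{S\setminus\{s_i\}}(z,s_i)/\Var_{S\setminus\{s_i\}}(s_i).
\]
This identity holds because both sides are combinations of the $\kappa(\cdot,s_j)$ and agree on $S$.

(d) Put $\gamma_i=|a_i(y)/a_i(x)|$, and let $c>0$ differ from every $\gamma_i$. The function $cu+(-1)^rv$ vanishes on $S$, so its $r+2$ coefficients have at least $r$ sign changes. After multiplication by alternating signs, these coefficients have the signs of
\[
c,\quad c-\gamma_1,\quad\dots,\quad c-\gamma_r,\quad-1.
\]
So this sequence changes sign at most once. If $\gamma_i>\gamma_{i+1}$, a value of $c$ between them would give three changes. Hence $\gamma_i$ is nondecreasing, and so is $q_i/p_i=\gamma_i\phi_S(s_i)$.

Let $\bar s_p$ and $\bar s_q$ be the means of $(s_i)_{i\in I}$ with weights $p_i$ and $q_i$, for $I\neq\emptyset$. Chebyshev's sum inequality gives $\bar s_p\le\bar s_q$. Therefore $(\bar s_p-x)(y-\bar s_q)\le L^2/4$.
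\end{proof}

\begin{theorem}\label{thm:line}
For every finite $S\subseteq\R$, every $\rho>0$ and all $x\ne y$,
\[
|R_{S,\rho}(x,y)|\le\frac{\rho}{|x-y|}.
\]
\end{theorem}
\begin{proof}
Let $h(L)$ be the supremum of $\sqrt{H(x,x)H(y,y)}$ over nonempty finite sets $S\subseteq(x,y)$. Lemma \ref{lem:signs} gives $h(L)\le L/4$. By scaling, $\sqrt{H_t(x,x)H_t(y,y)}\le h(L\sqrt t)/t$ for such sets. Use the first claim of Lemma \ref{lem:signs}, and substitute $\ell=L\sqrt t$ in \eqref{eq:duhamel}. For every finite $S$ this yields
\begin{equation}\label{eq:h}
|R_S(x,y)|\le\max\Big\{e^{-L^2/2},\ \int_0^Le^{-(L^2-\ell^2)/2}\,\frac{2h(\ell)}{\ell}\,d\ell\Big\}.
\end{equation}
The first entry is at most $1/L$. The second is at most $\frac12\int_0^Le^{-L(L-\ell)/2}d\ell\le1/L$.
\end{proof}

To reach the constant in \eqref{eq:lower}, we will replace $1/2$ in Lemma \ref{lem:signs}(b) by $1/\sqrt{2\pi}$ for the observations far from $x$. Let $g_s(t)=(2/\pi)^{1/4}e^{-(t-s)^2}$, so that $\int g_sg_{s'}=\kappa(s,s')$. Let $\zeta\sim\mathcal N(0,1/4)$, whose density is $g_0^2$. The next lemma is motivated by the monotonicity of nonintersecting Brownian bridges \cite{KM,CH}.

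We use the FKG inequality in the form of \cite{KR}. If a probability density $D$ on $\R^r$ satisfies $D(\mathbf t\vee\mathbf t')D(\mathbf t\wedge\mathbf t')\ge D(\mathbf t)D(\mathbf t')$, then bounded nondecreasing functions have nonnegative covariance under $D$. Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

\begin{lemma}\label{lem:fkg}
Let $0<s_1<\dots<s_r$ and $\psi=g_0-\sum a_i(0)g_{s_i}$. For every nonincreasing function $F\ge0$,
\[
\int F(t)\psi(t)^2\,dt\le\E F(\zeta).
\]
\end{lemma}
\begin{proof}
By monotone convergence we may assume that $F$ is bounded. Let $\mathbf t$ have the density
\[
D(\mathbf t)=\det[g_{s_i}(t_j)]_{i,j=1}^r{}^2\big/\det K_{SS}\quad\text{on }W=\{t_1<\dots<t_r\}.
\]
Let $e_1,\dots,e_r$ be an $L^2$-orthonormal basis of the span of the $g_{s_i}$. Then $D=\det[e_i(t_j)]^2$. Expanding this determinant shows that $D$ has mass one and that $\E\sum_jF(t_j)=\int F\sum_ie_i^2$.

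Let $\ell_1,\dots,\ell_r$ be the Lagrange basis of this span at the nodes $t_j$. By Descartes' rule, the zeros of $\ell_j$ are exactly the $t_l$ with $l\ne j$, and they are simple. Therefore
\[
\partial_j\partial_l\ln D=-2\ell_j'(t_l)\ell_l'(t_j)>0\qquad(j\ne l).
\]
The set $W$ is convex and closed under $\vee$ and $\wedge$. Integrating over the parallelogram with vertices $\mathbf t\wedge\mathbf t'$, $\mathbf t$, $\mathbf t\vee\mathbf t'$, $\mathbf t'$ verifies the FKG hypothesis.

Let $\eta=g_0-\sum g_0(t_j)\ell_j$ be the interpolation error. Its zeros are the $t_j$, they are simple, and $\eta/g_0\to1$ at $-\infty$. The derivative of $\eta/g_0$ has at most $r-1$ zeros, and Rolle's theorem places all of them in $(t_1,t_r)$. Define $\chi(t_0,\mathbf t)=\eta(t_0)/g_0(t_0)$ for $t_0<t_1$, and $\chi=0$ otherwise. Then $0\le\chi\le1$. For $t_0<t_1$ and $j\geq1$,
\[
\frac{\partial\eta(t_0)}{\partial t_j}=-\eta'(t_j)\ell_j(t_0)>0,
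\]
because $\eta'(t_j)$ has sign $(-1)^j$ and $\ell_j(t_0)$ has sign $(-1)^{j-1}$. So $\chi$ is nondecreasing in $\mathbf t\in W$.

Now repeat the construction of $D$ for $S\cup\{0\}$, and put $V=\Var_S(0)=\int\psi^2$. The orthonormal basis gains the function $\psi/\sqrt V$. By the Schur complement formula, the new density is $g_0(t_0)^2\chi(t_0,\mathbf t)^2D(\mathbf t)/V$. Take $\zeta$ independent of $\mathbf t$ and write $\chi=\chi(\zeta,\mathbf t)$. Then $V=\E\chi^2$, and subtracting the two formulas for the expected sum gives
\[
\int F\psi^2=\E[\chi^2F(\zeta)]+\operatorname{Cov}\Big(\chi^2,\sum_{j=1}^rF(t_j)\Big).
\]
The first term is at most $\E F(\zeta)$. The second is nonpositive by the FKG inequality, since $\E[\chi^2\mid\mathbf t]$ is nondecreasing and the sum is nonincreasing.
\end{proof}

\begin{lemma}\label{lem:far}
For every $\varepsilon>0$ there is $M>0$ such that, for all $r$ and all $x<s_1<\dots<s_r$,
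\[
\sum_{i:\ s_i\ge x+M}p_i\le\frac1{\sqrt{2\pi}}+\varepsilon .
\]
\end{lemma}
\begin{proof}
Take $x=0$ and $f=Q_Sk_0=1-\sum a_i(0)k_{s_i}$, so that $f(z)=e^{z^2/2}u(z)$. The measure $d\nu=\pi^{-1}|f(z)|^2e^{-|z|^2}dz$ on $\mathbb C$ has mass $V=\Var_S(0)\le1$. Write $\xi=\re z$.

Integrating $\pi^{-1}k_s\overline{k_{s'}}e^{-|z|^2}$ over the imaginary part of $z$ gives $\kappa(s,s')$ times the density of $\mathcal N(\frac{s+s'}2,\frac12)$. The product $g_sg_{s'}$ is $\kappa(s,s')$ times the density of $\mathcal N(\frac{s+s'}2,\frac14)$. Hence
\begin{equation}\label{eq:marginal}
\int F(\xi)\,d\nu=\int\E F(t+\zeta)\,\psi(t)^2\,dt .
\end{equation}
By Lemma \ref{lem:fkg}, $\int(1+\xi_-)\xi_-e^{\xi_-}d\nu\le C$ for an absolute constant $C$. For $T\ge1$ and all real $t$ we have $-\E\min(t+\zeta,T)\le t_-+\E(\zeta-T)_+$. Since $\E\zeta_-=1/(2\sqrt{2\pi})$, equation \eqref{eq:marginal} and Lemma \ref{lem:fkg} give
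\begin{equation}\label{eq:main-term}
-2\int\min(\xi,T)\,d\nu\le\frac1{\sqrt{2\pi}}+2\E(\zeta-T)_+ .
\end{equation}

Let $\varphi$ be entire of exponential type. We have $f(0)=V$, $f'(0)=-\sum p_i$ and $f(s_i)=0$. The reproducing property therefore gives
\begin{gather*}
\int\varphi\,d\nu=\langle\varphi f,f\rangle=V\varphi(0),\qquad \int z\varphi\,d\nu=0,\\
\int\bar z\varphi\,d\nu=\langle(\varphi f)',f\rangle=V\varphi'(0)-\sum p_i\big(\varphi(0)-\varphi(s_i)\big).
\end{gather*}
For $0<A\le1$, choose
\[
\varphi(z)=2\int_0^1(1-t)e^{-Atz}\,dt .
\]
Then $\varphi(0)=1$, $\varphi'(0)<0$, $|\varphi(z)|\le e^{A\xi_-}$, and $0<\varphi(s)\le\min\{1,2/(As)\}$ for $s>0$. On the imaginary axis, $\re\varphi$ is a Fej\'er kernel and is nonnegative. By the maximum principle, $\re\varphi\ge0$ whenever $\xi\ge0$. Adding the last two identities, we obtain
\begin{equation}\label{eq:test}
\sum p_i(1-\varphi(s_i))\le-2\int\xi\re\varphi\,d\nu\le-2\int\min(\xi,T)\re\varphi\,d\nu .
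\end{equation}
Put $b=\re\varphi-1$. Since $\int b\,d\nu=0$, we have $\int b_-\,d\nu=\int b_+\,d\nu$. Also $b_+\le A\xi_-e^{\xi_-}$. Hence
\[
-\int\min(\xi,T)\,b\,d\nu\le\int(Tb_-+\xi_-b_+)\,d\nu=\int(T+\xi_-)b_+\,d\nu\le CAT.
\]
Combining this with \eqref{eq:main-term} and \eqref{eq:test} gives
\[
\Big(1-\frac2{AM}\Big)\sum_{s_i\ge M}p_i\le\frac1{\sqrt{2\pi}}+2\E(\zeta-T)_++2CAT .
\]
Choose $T$ large, then $A$ small, and then $M$ large.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $d=1$. As $|x-y|/\rho\to\infty$,
\[
\sup_{S\subseteq\R\ \mathrm{finite}}|R_{S,\rho}(x,y)|\sim\frac{\rho}{\sqrt{2\pi}\,|x-y|}.
\]
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:lower}. Put $c=1/\sqrt{2\pi}$. We have $L\int_0^Le^{-(L^2-\ell^2)/2}d\ell\to1$, and the contribution of $\ell\le L/2$ tends to zero. By \eqref{eq:h} and $h(\ell)\le\ell/4$, it suffices to prove that $\limsup_{L\to\infty}h(L)/L\le c/2$.

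Fix $0<\varepsilon<1/4$, take $M$ from Lemma \ref{lem:far}, and let $L>2M+2$ and $S\subseteq(x,y)$. If $\Var_S(x)<\varepsilon^2$ or $\Var_S(y)<\varepsilon^2$, then Lemma \ref{lem:signs} gives $H(x,x)H(y,y)\le\varepsilon L^2/8\le c^2L^2/4$. Assume now that both variances are at least $\varepsilon^2$. Split the indices into
\[
I_x=\{i:s_i<x+M\},\qquad I_y=\{i:s_i>y-M\},
\]
and the remaining set $I$.

There is $\delta=\delta(\varepsilon,M)>0$ such that every $f\in\F_1$ with $\|f\|\le1$ and $|\langle f,k_x\rangle|\ge\varepsilon^2$ satisfies $|\langle f,k_z\rangle|\ge\delta$ for some $z\in[x+M,x+M+1]$. Indeed, we may take $x=0$. If there were no such $\delta$, a weak limit would be an entire function that vanishes on an interval but not at $0$.

Let $T\subseteq S$ and apply this to $f=Q_Tk_x$, for which $\langle f,k_x\rangle=\Var_T(x)\ge\varepsilon^2$. At the resulting point $z$, Theorem \ref{thm:line} gives $|R_T(z,y)|\le2/L$. Since $\phi_T$ is increasing,
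\[
\phi_T(s_i)\le\phi_T(z)\le\frac{2}{\delta L}\qquad(i\in I_x).
\]
Taking $T=S$ and $T=S\setminus\{s_i\}$ in Lemma \ref{lem:signs}(c), and using $\sum p_i\le\frac12$, gives $q(I_x)\le2/(\delta L)^2$. By reflection, the same bound holds for $p(I_y)$. Therefore
\[
H(x,x)=\sum_{i\in I}p_i(s_i-x)+O(1),\qquad H(y,y)=\sum_{i\in I}q_i(y-s_i)+O(1),
\]
with constants depending only on $\varepsilon$. Each sum is at most $L/2$. Lemma \ref{lem:far} and its reflection give $p(I),q(I)\le c+\varepsilon$. By Lemma \ref{lem:signs}(d),
\[
H(x,x)H(y,y)\le(c+\varepsilon)^2L^2/4+O(L),
\]
uniformly in $S$. Let $L\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{center}
\emph{On the line, the worst case is asymptotically a cluster of about $|x-y|^2/(4\rho^2)$ points at the midpoint.}
\end{center}

\subsection{Higher-Dimensional Case}
For $d\ge2$ the observations can fill a curve, and no analogue of Theorem \ref{thm:line} holds.

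\begin{theorem}\label{thm:plane}
Let $d\ge2$, $\rho>0$, $x,y\in\R^d$ and $B\ge0$. Then
\[
\sup_S|R_{S,\rho}(x,y)|=\frac{1+\kappa_\rho(x,y)}2,
\]
where $S$ ranges over the finite sets at distance at least $B$ from both $x$ and $y$.
\end{theorem}
\begin{proof}
Let $\rho=1$. The upper bound follows from $|R_S(x,y)-\frac12\kappa(x,y)|=|\langle(Q_S-\frac12)k_x,k_y\rangle|\le\frac12$.

For the lower bound we choose $S$ in a plane through $x$ and $y$. So assume that $d=2$ and that $x,y$ lie on the first axis. Regard $\F_1$ as the subspace of $\F_2$ of functions independent of $z_2$. It contains the unit vector $f=(k_x+k_y)/\|k_x+k_y\|$, and
\[
\langle f,k_x\rangle\langle f,k_y\rangle=\frac{1+\kappa(x,y)}2.
\]
This vector is a limit of real polynomials $P(z_1)$ with $\|P\|=1$ and $P(0)\ne0$. It therefore suffices to approximate $\langle P,k_x\rangle\langle P,k_y\rangle$ by values $R_S(x,y)$ for each such $P$.

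For a large integer $N$, put
\[
c_N=\frac{N^{-1/8}}{\sqrt{N!}},\qquad\gamma(z)=\frac{P(z)}{c_Nz^N},\qquad P_N=P(z_1)-c_Nz_1^Nz_2 .
\]
Fix $b>\|x\|+\|y\|+B$. Let $\Pi_N$ be the orthogonal projection onto the functions vanishing on the arc $\{(t,\gamma(t)):b\le t\le b+1\}$. Then $\Pi_NP_N=P_N$ and $\|P_N-P\|=N^{-1/8}$. As finite sets $S$ increase to a dense subset of the arc, $Q_S\to\Pi_N$ strongly. With $F_N=\Pi_Nk_y$, it remains to prove that
\begin{equation}\label{eq:goal}
\langle F_N,k_x\rangle\to\langle P,k_x\rangle\langle P,k_y\rangle .
\end{equation}

By analytic continuation, $F_N(z,\gamma(z))=0$ for all complex $z\ne0$. Write $F_N(z,w)=F_N(z,0)+wG_N(z,w)$ with $G_N$ entire. Then
\[
m_N(z):=\frac{F_N(z,0)}{P(z)}=-\frac{G_N(z,\gamma(z))}{c_Nz^N}.
\]
The first expression is holomorphic near $0$ and the second is holomorphic away from $0$, so $m_N$ is entire.

On the circle $|z|=\sqrt N$, the inequality $N!\le eN^{N+1/2}e^{-N}$ gives $c_N|z|^N\ge N^{-3/8}e^{(N-1)/2}$. In particular, $|\gamma(z)|\le1$ there for large $N$. Since $\|F_N\|\le1$, the maximum principle in $w$ gives $|G_N(z,w)|\le2e^{(N+1)/2}$ for $|w|\le1$. Thus $|m_N|\le2eN^{3/8}$ on the circle. The Schwarz lemma now yields
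\[
|m_N(z)-m_N(0)|\le4eN^{-1/8}|z|\qquad(|z|\le\sqrt N).
\]
Also $|m_N(0)|\le1/|P(0)|$. The sequence $F_N(\cdot,0)-m_N(0)P$ is therefore bounded in $\F_1$ and tends to zero pointwise, hence weakly. Since $F_N(\cdot,0)$ is the projection of $F_N$ onto $\F_1$,
\[
m_N(0)=\langle F_N,P\rangle+o(1)=\langle F_N,P_N\rangle+o(1)=\langle k_y,P_N\rangle+o(1)\to\langle P,k_y\rangle .
\]
Finally, $\langle F_N,k_x\rangle=m_N(0)\langle P,k_x\rangle+o(1)$, which proves \eqref{eq:goal}.
\end{proof}

Thus, for $d\ge2$, no estimate in terms of $\omega$ and lower bounds on $\hat\omega_x,\hat\omega_y$ alone can make the posterior covariance small. Some further dependence on $S$, such as the dependence on $r$ in Theorems \ref{thm:corr} and \ref{thm:chain}, is necessary.

\subsection{Noisy Observation Case}
With independent Gaussian noise of variance $\tau^2>0$, the posterior covariance is
\[
R^\tau_{S,\rho}(x,y)=\kappa_\rho(x,y)-K_{xS}(K_{SS}+\tau^2I)^{-1}K_{Sy}.
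\]
It is an average of noise-free posterior covariances, by an identity known from determinantal sampling \cite{DKM}.

\begin{proposition}
The bounds \eqref{eq:corr} and \eqref{eq:chain}, Theorem \ref{thm:line}, and the upper bound in Theorem \ref{thm:sharp} hold for $R^\tau_{S,\rho}$, uniformly in $\tau$. In \eqref{eq:corr}, the variances are those of the noisy posterior.
\end{proposition}
\begin{proof}
Write $R^\tau_{S,\rho}(x,y)$ as a ratio of determinants and expand both in the diagonal entries $\tau^2$. This gives
\[
R^\tau_{S,\rho}=\sum_{T\subseteq S}w_TR_{T,\rho},\qquad
w_T=\frac{\tau^{2(r-|T|)}\det K_{TT}}{\det(K_{SS}+\tau^2I)},\qquad\sum_Tw_T=1.
\]
Apply each bound to every $T$, using $|T|\le r$. For \eqref{eq:corr}, finish with the Cauchy--Schwarz inequality. For \eqref{eq:chain}, the empty set contributes zero, $\Delta_{T,\rho}\ge\Delta_{S,\rho}$ for the other sets, and $(r+t)^{r-1}e^{-t}$ is decreasing.
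\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have found the worst-case decay of the Gaussian posterior covariance over arbitrary observation sets. For a fixed number of points, the decay is governed by the cheapest chain through the data, and equispaced points are asymptotically extremal. For an unrestricted number of points, the worst case is asymptotic to $\rho/(\sqrt{2\pi}\,|x-y|)$ on the line and does not tend to zero in higher dimensions.

Two quantitative questions remain. The constant $C_r$ in Theorem \ref{thm:chain} is large and has not been optimized, so \eqref{eq:chain} need not be numerically smaller than \eqref{eq:CCX} at moderate bandwidths. Also, Theorem \ref{thm:corr} shows that a covariance of order one requires at least a constant times $\|x-y\|^2/\rho^2$ observations, but our proof of Theorem \ref{thm:plane} gives no upper bound on the number needed.

\end{document}
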